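# ITERATION COMPLEXITY OF HIGH-DIMENSIONAL CONVEX MINIMIZATION WITH EXACT AND APPROXIMATE ε-SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The ε-subgradient method of Bertsekas and Mitter [1,2] minimizes a convex function $f$ by means of the sets

$$\partial_\varepsilon f(x)=\{g\mid f(z)\ge f(x)-\varepsilon+\langle g,z-x\rangle \text{ for all } z\}. \tag{1}$$

In each iteration a direction is extracted from this set, and a search along it lowers the cost by more than $\varepsilon$. The tolerance $\varepsilon$ never exceeds its initial value $\varepsilon_0$. Since the exact set may be hard to obtain, it is suggested in [1] to replace it by a set $S$ with

$$\partial_\varepsilon f(x)\subset S\subset\partial_{m\varepsilon}f(x) \tag{2}$$

for a fixed factor $m$. For example, when $f$ is a sum of $m$ real valued convex functions, one may add their ε-subdifferentials [1,3].

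Suppose that $f$ has Lipschitz constant $L$ and a minimizer within distance $R$ of the starting point. With exact sets and a fixed tolerance, the analysis of [1] gives an ε-optimal point in about $LR/\varepsilon$ iterations. That method keeps one vector from each set and discards the rest. We ask how many iterations the best method needs, given the same sets and the same one-dimensional searches.

Existing lower bounds do not answer this question. With local information, accuracy $\delta$ costs on the order of $(LR/\delta)^2$ iterations in high dimension [4]. If each iteration reveals $f$ on a ball of radius $\varepsilon/L$, accuracy $\varepsilon$ costs $(LR/\varepsilon)^{2/3}$ iterations up to logarithmic factors [5]. But the set (1) is not local. For $\varepsilon>0$ its affine hull contains every subgradient of $f$ at every point. For the maxima of affine functions behind those bounds, a single set therefore discloses the subspace that was meant to be hidden. Results such as [6] give rates for particular ε-subgradient methods under growth conditions. We know of no published lower bound for arbitrary methods that receive the sets (1).

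We give an algorithm and lower bounds, with the dimension unrestricted. For $m\ge2$ and $0<\delta\le LR$, the optimal number of iterations for accuracy $\delta$, in the worst case over $f$ and over sets satisfying (2), is within absolute constant factors of

$$\min\left\{\Big(\frac{LR}{\delta}\Big)^2,\ \Big(\frac{mLR}{\varepsilon_0}\Big)^{2/5}\right\}+m\log\Big(1+\frac{L^2R^2}{m\delta^2}\Big). \tag{3}$$

For $1\le m<2$ we prove that (3) is sufficient and that its first term is necessary. In particular, **with exact sets and $\delta=\varepsilon_0=\varepsilon\le LR$, the answer is $\Theta((LR/\varepsilon)^{2/5})$.** The algorithm is deterministic, and the lower bounds cover randomized methods. We also extend the results to functions with Hölder continuous gradient. For a Lipschitz gradient the exponent $2/5$ becomes $1/4$.

## 2. A Descent Algorithm with a Varying Penalty

We consider convex functions $f:\mathbb R^n\to\mathbb R$ that have Lipschitz constant $L$ in the Euclidean norm and a minimizer $\bar x$ with $\|\bar x\|\le R$. A point is δ-optimal if its cost exceeds the minimum by at most $\delta$.

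Fix $m\ge1$ and $\varepsilon_0>0$. An *oracle* for $f$ assigns to each $x\in\mathbb R^n$ and $\varepsilon\in[0,\varepsilon_0]$ a closed convex set $S(x,\varepsilon)$ satisfying (2). An *iteration* consists of two queries. The method chooses $(x,\varepsilon)$ and receives the whole set $S(x,\varepsilon)$. It then chooses a line and receives the restriction of $f$ to that line. The method knows $n,L,R,m,\varepsilon_0$, and computation between queries is not counted.

We use three standard facts about real valued convex functions and $\varepsilon>0$.

- A point $x$ is ε-optimal for $F$ if and only if $0\in\partial_\varepsilon F(x)$ [1, Prop. 2].
- If $\sup\{\langle g,y\rangle\mid g\in\partial_\varepsilon F(x)\}<0$, then $F(x+\lambda y)<F(x)-\varepsilon$ for some $\lambda>0$ [1, Prop. 3].
- $\partial_\varepsilon(F_1+F_2)(x)\subset\partial_\varepsilon F_1(x)+\partial_\varepsilon F_2(x)$ [7, Th. XI.3.1.1].

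Let $\psi(x)=s\|x-z\|$, where $s\ge0$ and $z$ are known. The third fact and definition (1) give

$$\partial_\varepsilon(f+\psi)(x)\subset S(x,\varepsilon)+\partial_\varepsilon\psi(x)\subset\partial_{(m+1)\varepsilon}(f+\psi)(x). \tag{4}$$

By a *descent on $f+\psi$* we mean the following procedure from [1]. If the middle set in (4) contains the origin, stop. Otherwise search along the negative of its shortest vector, lower $f+\psi$ by more than $\varepsilon$, and repeat. A descent that starts at a Γ-optimal point stops within $1+\Gamma/\varepsilon$ iterations, at an $(m+1)\varepsilon$-optimal point.

Our algorithm uses a single tolerance $\varepsilon\in(0,\varepsilon_0]$. Put $\beta=m\varepsilon$, and let $p$ be the least nonnegative integer with

$$32^p\sqrt m\,\beta\ge LR. \tag{5}$$

For $j=0,\dots,p$ define

$$M_j=4^{p-j},\qquad \Delta_j=2M_j^2\beta,\qquad R_j=32^{-j}R,\qquad s_j=\Delta_j/R_j .$$

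Thus $s_j=2^js_0$ for $j\ge0$. Set also $s_{-1}=0$ and $z_{-1}=0$. The penalty is first raised and then lowered.

1) For $j=0,\dots,p$ let $F_j(x)=f(x)+s_j\|x-z_{j-1}\|$. Generate $K_j=\lceil 64^2(1+L/s_j)^2\rceil$ points, the first being $z_{j-1}$, by
$$x_{i+1}=x_i-h_jg_i,\qquad h_j=\frac{32R_j}{(L+s_j)\sqrt{K_j}} .$$
Here $g_i$ is any element of $S(x_i,\varepsilon)$ plus a subgradient of the penalty term at $x_i$. Let $z_j$ be the point with the least value of $F_j$ among these.

2) Put $z=z_p$ and $\Phi_s(x)=f(x)+s\|x-z\|$. Start from $x=z$ and $s=s_p$. For $j=p,\dots,0$, lower $s$ from $s_j$ to $s_{j-1}$ in $M_j$ equal decrements. After each decrement, perform a descent on $\Phi_s$ from the current point.

Step 1) adapts the recursive regularization of Allen-Zhu [8], with norm penalties as in Ekeland's principle [9]. Step 2) borrows the idea of small parameter changes from path following [10].

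**Proposition 1:** For every oracle, the algorithm stops after $O\big(m+(mLR/\varepsilon)^{2/5}\big)$ iterations at a point $x$ with $0\in S(x,\varepsilon)$. In particular, $x$ is $m\varepsilon$-optimal.

**Proof:** We first show by induction that $F_j$ has a minimizer within $32R_j$ of $z_{j-1}$, and that $z_j$ is $\Delta_j$-optimal for $F_j$. For $j=0$ the first assertion follows from

$$F_0(x)\ge\min f+s_0\|x\|,\qquad \min F_0\le\min f+s_0R. \tag{6}$$

Suppose that $y$ is such a minimizer of $F_j$. Each $g_i$ is a β-subgradient of $F_j$ of norm at most $L+s_j$, so

$$\|x_{i+1}-y\|^2\le\|x_i-y\|^2-2h_j[F_j(x_i)-F_j(y)-\beta]+h_j^2(L+s_j)^2 .$$

Summing over the $K_j$ points gives

$$F_j(z_j)-F_j(y)\le\beta+\frac{32R_j(L+s_j)}{\sqrt{K_j}}\le\beta+\frac{\Delta_j}2\le\Delta_j .$$

By the triangle inequality it follows that

$$f(z_j)\le f(x)+s_j\|x-z_j\|+\Delta_j\quad\text{for all }x. \tag{7}$$

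If $j<p$ and $F_{j+1}(x)\le F_{j+1}(z_j)$, then (7) and $s_{j+1}=2s_j$ imply $\|x-z_j\|\le R_j=32R_{j+1}$. This completes the induction, and also shows that $\|z_{j+1}-z_j\|\le R_j$. Since (6) gives $\|z_0\|\le2R$, we obtain $\|z-\bar x\|\le5R$.

Now let $\varphi(s)=\min\Phi_s$ for $s\ge0$. This function is concave and nondecreasing, and $\varphi(s)\le\varphi(0)+5Rs$. Adding the inequalities $F_i(z_i)\le F_i(z_{i-1})$ for $i>j$ gives $f(z)+s_j\|z-z_j\|\le f(z_j)$. Together with (7), this yields

$$f(z)-\Delta_j\le\varphi(s_j)\le f(z),\qquad j=0,\dots,p. \tag{8}$$

We claim that for all $h>0$

$$\varphi(s_{j-1}+h)-\varphi(s_{j-1})\le1024R_jh. \tag{9}$$

For $j\le1$ this holds because every chord of $\varphi$ has slope at most $5R$. For $j\ge2$, concavity bounds the slope in (9) by that of the chord over $[s_{j-2},s_{j-1}]$. By (8), the latter is at most $\Delta_{j-2}/s_{j-2}=1024R_j$.

Before each decrement in step 2), the current point $x$ is $2\beta$-optimal for $\Phi_s$. This holds initially by (8), since $\Delta_p=2\beta$, and afterwards because $(m+1)\varepsilon\le2\beta$. If the decrement is $h$, the identity $\Phi_{s-h}=2\Phi_s-\Phi_{s+h}$ gives

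$$\Phi_{s-h}(x)-\varphi(s-h)\le4\beta+2\varphi(s)-\varphi(s+h)-\varphi(s-h).$$

Over the $M_j$ decrements from $s_j$ to $s_{j-1}$, these second differences telescope to at most $\varphi(s_{j-1}+h)-\varphi(s_{j-1})$. Since $h\le s_j/M_j$, inequality (9) bounds the number of iterations in the corresponding descents by

$$M_j+\frac{4\beta M_j+1024\Delta_j/M_j}{\varepsilon}\le2053\,mM_j .$$

By (5) we have $L/s_j\le2^{p-j-1}\sqrt m$, so $K_j=O(mM_j)$ as well. The total is therefore $O(m4^p)$, and the minimality of $p$ gives $m4^p\le\max\{m,4(mLR/\varepsilon)^{2/5}\}$. The last descent has $s=0$, so its stopping test is $0\in S(x,\varepsilon)$. Q.E.D.

The exponent comes from balancing the two steps. Their leading costs are $(LR/\Delta_0)^2$ and $(m\Delta_0/\varepsilon)^{1/2}$. We show next that no other use of the sets does better.

## 3. Lower Bounds for Arbitrary Methods

We hide a sequence of coordinates in a space of large dimension, so that each query uncovers at most one of them. This scheme goes back to Nemirovski [4,11]; see [12] for randomized methods. The new difficulty is to keep the remaining coordinates hidden from an entire ε-subdifferential.

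Fix integers $K\ge1$ and $T\ge2K+1$. Consider convex functions $f_\pi$ on $\mathbb R^n$, defined for all $n\ge T$ and all injective maps $\pi:\{1,\dots,T\}\to\{1,\dots,n\}$. A *site* is a point or a line of $\mathbb R^n$. At each site, all but at most $B$ of the indices $1,\dots,n$ are declared *light*. The declaration may not depend on $\pi$, and $B$ may not depend on $n$.

We call $\pi,\pi'$ *$k$-twins* at a site if $\pi(i)=\pi'(i)$ for $i\le k$, and both $\pi(i)$ and $\pi'(i)$ are light there for all $i\ge k$. The family is *hard*, with parameters $K,m,\varepsilon_0$, gap $\Delta$ and margin $\sigma\ge0$, if the following hold for every site $Q$, every $y$ within distance $\sigma$ of $Q$, and $1\le k\le2K$.

(i) If $\pi,\pi'$ are $k$-twins at $Q$, then $f_\pi(y)=f_{\pi'}(y)$.

(ii) If in addition $Q$ is a point, then $\partial_\varepsilon f_{\pi'}(y)\subset\partial_{m\varepsilon}f_\pi(y)$ for $0\le\varepsilon\le\varepsilon_0$.

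(iii) If $\pi(T)$ is light at $Q$, then $f_\pi(y)\ge\min f_\pi+\Delta$.

A positive margin will be needed only for smoothing, in Section 4.

**Proposition 2:** Let the family be hard and let $n\ge T+4BT^2$. For every randomized method with $K$ iterations there are a map $\pi$ and an oracle for $f_\pi$ on which the output has error at least $\Delta$ with probability at least $3/4$.

**Proof:** Given $\pi$ and $x$, let $k\ge1$ be least such that $\pi(i)$ is light at $x$ for all $i\ge k$. If $k>2K$, let $S_\pi(x,\varepsilon)=\partial_\varepsilon f_\pi(x)$. Otherwise let $S_\pi(x,\varepsilon)$ be the closed convex hull of the sets $\partial_\varepsilon f_{\pi'}(x)$, taken over the $k$-twins $\pi'$ of $\pi$ at $x$. By (ii) this is an oracle.

Two maps that are $l$-twins at $x$, with $l\le2K$, have the same $k\le l$ and the same $k$-twins. They therefore receive the same set. By (i), $l$-twins at a line also receive the same answer.

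Fix a deterministic method. Let $Q_1,\dots,Q_{2K}$ be the sites of its queries and $Q_{2K+1}$ its output. Let $A_l$ be the set of $\pi$ such that $\pi(i)$ is light at $Q_k$ whenever $k\le l$ and $i\ge k$. Suppose that two maps in $A_{l-1}$ agree on $1,\dots,l-1$. By induction on the queries, they produce the same first $l-1$ answers, and hence the same $Q_l$.

Choose $\pi$ uniformly and condition on its first $l-1$ values. For $\pi$ to lie in $A_{l-1}\setminus A_l$, one of its remaining values must fall in a fixed set of at most $B$ indices. This has probability at most $TB/(n-T)$. Hence $A_{2K+1}$ has probability at least $1-T^2B/(n-T)\ge3/4$, and on this set (iii) applies to the output. For a randomized method, average over its random choices and then fix a suitable $\pi$. Q.E.D.

We shall verify (ii) through the following description of the ε-subdifferential. Let $P\subset\mathbb R\times\mathbb R^n$ be compact and convex, and let

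$$f(x)=\max\{\alpha+\langle g,x\rangle\mid(\alpha,g)\in P\}.$$

Call $f(y)-\alpha-\langle g,y\rangle$ the *slack* of $(\alpha,g)$ at $y$. The conjugate of $f$ is $f^*(g)=-\max\{\alpha\mid(\alpha,g)\in P\}$, so

$$g\in\partial_\varepsilon f(y)\iff\text{some }(\alpha,g)\in P\text{ has slack at most }\varepsilon\text{ at }y. \tag{10}$$

We write $e_0,\dots,e_n$ for the unit vectors of $\mathbb R\times\mathbb R^n$. For a site $Q$, let $\ell_j(Q)$ be the length of the projection of the $j$th unit vector of $\mathbb R^n$ on the linear span of $Q$. Then $\sum_j\ell_j(Q)^2\le2$, and $|x_j|\le\ell_j(Q)\|x\|$ for $x\in Q$.

The first family exploits only the freedom in (2).

**Proposition 3:** For $m\ge2$, $K\ge1$ and every $\varepsilon_0$, there is a hard family with $L=2$, $R=1$, gap $\Delta\ge e^{-6K/m}/(2\sqrt m)$ and margin $\sigma=\Delta/(8m)$.

**Proof:** Let $T=2K+1$, $\theta=(1-1/m)^2$ and $a_i=\theta^{i-1}/\sqrt m$. Then $\sum a_i^2\le1$ and $\theta\ge e^{-3/m}$. Define $b\in\mathbb R^n$ by $b_{\pi(i)}=a_i$, with all other coordinates zero, and put

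$$f_\pi(x)=\max\Big\{0,\ 2\|x\|-2,\ \max_{1\le j\le n}(x_j+b_j)\Big\}.$$

The minimum is $0$ and is attained at $-b$. Put $\Delta=a_T/2$, $\eta=a_T/(8m)$ and $\sigma=\eta/2$. Declare $j$ light at $Q$ if $\ell_j(Q)\le\eta/2$, so that $B=8/\eta^2$ will do. For light $j$ and $y$ within $\sigma$ of $Q$, we have $|y_j|\le\eta(1+\|y\|)$.

Suppose that $\pi(T)$ is light. Then $f_\pi(y)\ge a_T-4\eta\ge\Delta$ when $\|y\|\le3$, and $f_\pi(y)\ge4$ otherwise. This proves (iii).

Let $\pi,\pi'$ be $k$-twins, with vectors $b,b'$. If $b_j\ne b_j'$, then $j$ is light and $b_j,b_j'\in[0,a_{k+1}]$. For such $j$ put $t_j=f_\pi(y)-y_j$. If $\|y\|\le3$, the term with index $\pi(k)$ gives $t_j\ge a_k-8\eta$. If $\|y\|>3$, the norm term gives $t_j\ge1$. In both cases $t_j\ge(1-1/m)a_k$, and therefore

$$t_j-a_{k+1}\ge t_j/m>0. \tag{11}$$

The same holds for $\pi'$. Thus the terms in which the two functions differ attain neither maximum, which proves (i).

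Apply (10) with $P$ the convex hull of the origin, the set $\{(-2,g)\mid\|g\|\le2\}$, and the points $b_j'e_0+e_j$. In any convex combination of these, replace each $b_j'$ by $b_j$. The vector $g$ is unchanged. By (11), each altered point had slack at least $t_j/m$, and it now has slack at most $t_j$. All slacks are nonnegative, so the total grows by a factor of at most $m$. This proves (ii). Q.E.D.

When $m=1$ the oracle has no freedom, and twins must have identical ε-subdifferentials. We arrange this by adding a curved function to each affine term, with a weight that decreases along the hidden sequence. The idea of protecting Nemirovski's function by an auxiliary convex function is due to Bubeck, Jiang, Lee, Li and Sidford [13], who used it against parallel gradient queries. The auxiliary function and the argument below are different.

**Proposition 4:** For integers $1\le J\le K$ there is a hard family with

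$$m=1+24(J-1),\quad \varepsilon_0=\frac{J}{(256K)^2},\quad L=4,\quad R=6\sqrt K,\quad \Delta=\frac12,\quad\sigma=\frac1{512K}.$$

**Proof:** Let $T=4K$ and $\tau=1/(8T)$, so that $\varepsilon_0=J\tau^2/64$ and $\sigma=\tau/16$. Define

$$U=\{u\in\mathbb R\times\mathbb R^n\mid\|u\|\le1,\ u_j\ge-\tau\text{ for }j=1,\dots,n\},\qquad W(x)=\max_{u\in U}\langle u,(1,x)\rangle .$$

The function $W$ is convex, has Lipschitz constant 1, and satisfies $W(x)\ge\max\{1,\tau\|x\|\}$. With $\omega_i=2-i/T$, put

$$f_\pi(x)=\max\Big\{0,\ 4W(x)-6,\ \max_{1\le i\le T}\big[x_{\pi(i)}+\omega_iW(x)\big]\Big\}. \tag{12}$$

This function has Lipschitz constant 4. Let $\bar x$ equal $-3$ on the range of $\pi$ and $0$ elsewhere. Then $\|\bar x\|=6\sqrt K$ and $W(\bar x)\le1+3T\tau=11/8$, so $f_\pi(\bar x)=0=\min f_\pi$.

*The maximizer in $W$.* Let $\bar u=\bar u(x)$ attain $W(x)$. The Kuhn-Tucker conditions read $(1,x)=\mu\bar u-\xi$, where $\mu\ge0$, $\xi\ge0$, $\xi_0=0$, $\mu(1-\|\bar u\|)=0$ and $\xi_j(\bar u_j+\tau)=0$. Coordinate $0$ shows that $\mu\ge1$, and so $\|\bar u\|=1$. For $u\in U$ we obtain

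$$W(x)-\langle u,(1,x)\rangle=\mu(1-\langle u,\bar u\rangle)+\sum_j\xi_j(u_j+\tau)\ge\tfrac12\|u-\bar u\|^2. \tag{13}$$

Thus $\bar u(x)$ is unique, and taking $u=0$ gives $\mu\le W(x)$. Adding (13) at two points gives $\|\bar u(x)-\bar u(y)\|\le\|x-y\|$.

*Light indices.* Declare $j$ light at a point $x$ if $|\bar u_j(x)|\le\tau/8$. In that case $\xi_j=0$ and $x_j=\mu\bar u_j$. Declare $j$ light at a line $Q$ if $\ell_j(Q)\le\tau^2/8$. We may take $B=128/\tau^4$. In both cases $|x_j|\le\tau W(x)/8$ on the site. Hence, for $y$ within $\sigma$ of the site and $j$ light,

$$|y_j|\le\tau W(y)/4,\qquad\text{and}\qquad|\bar u_j(y)|\le\tau/4\ \text{ if the site is a point.} \tag{14}$$

If $\pi(T)$ is light, then $f_\pi(y)\ge(1-\tau/4)W(y)\ge1/2$, which is (iii). For $k$-twins, each term of (12) with $i>k$ lies below the $k$th term by at least

$$W(y)/T-\tau W(y)/2\ge1/(2T). \tag{15}$$

This proves (i).

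*Proof of (ii).* The function $f_\pi$ corresponds in (10) to the compact convex set $P_\pi$ of all points

$$-6\lambda_*e_0+\sum_{i=1}^T\lambda_ie_{\pi(i)}+\omega u,\qquad\omega=4\lambda_*+\sum_{i=1}^T\lambda_i\omega_i,\quad u\in U,$$

where $\lambda_0,\lambda_*,\lambda_1,\dots,\lambda_T$ are nonnegative and sum to one. Here $\lambda_0$ is the weight of the zero term in (12).

Let $\pi,\pi'$ be $k$-twins at a point, and let $w\in P_{\pi'}$ have slack at most $\varepsilon\le\varepsilon_0$ at $y$. Write $w$ in the above form with $\pi'$ in place of $\pi$, and put $\rho=\sum_{i>k}\lambda_i$. Its slack equals

$$\lambda_0f_{\pi'}(y)+\lambda_*[f_{\pi'}(y)-4W(y)+6]+\sum_{i=1}^T\lambda_i[f_{\pi'}(y)-y_{\pi'(i)}-\omega_iW(y)]+\omega[W(y)-\langle u,(1,y)\rangle],$$

and every summand is nonnegative. By (iii), $\lambda_0\le2\varepsilon\le1/2$, so $\omega\ge1/2$. By (15) and (13),

$$\rho\le2T\varepsilon\le J\tau/256,\qquad\|u-\bar u(y)\|^2\le4\varepsilon\le J\tau^2/16. \tag{16}$$

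Two consequences follow from (14) and (16). First, $|u_j|\le J\tau/2$ for every light $j$. Second, fewer than $J$ coordinates of $u-\bar u(y)$ exceed $\tau/4$ in absolute value. Since $k+2J-2\le T$, we can therefore choose a set $I\subset\{k,\dots,k+2J-2\}$ of $J$ indices with $u_{\pi(i)}\ge-\tau/2$ for $i\in I$.

We now redistribute the weight $\rho$. Let $\kappa=2(J-1)/T\le1/2$. Set the weights with $i>k$ to zero. Then add $\kappa\rho$ to $\lambda_*$, and add $(1-\kappa)\rho/J$ to the weight of each $i\in I$. Denote the new weights by $\lambda^+$ and the new value of $\omega$ by $\omega^+$. The mean $\bar\omega$ of $\omega_i$ over $I$ lies in $[\omega_k-\kappa,2]$, while $\omega_i\le\omega_k-1/T$ for $i>k$. Therefore

$$\omega^+-\omega\ge\rho\big[\kappa(4-\bar\omega)+\bar\omega-\omega_k+1/T\big]\ge\rho(\kappa+1/T)\ge8\rho J\tau. \tag{17}$$

This gain in $\omega$ lets the set $U$ absorb the change in the linear terms. Put

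$$d=\sum_{i>k}\lambda_ie_{\pi'(i)}-\frac{(1-\kappa)\rho}{J}\sum_{i\in I}e_{\pi(i)},\qquad v=\omega u+d .$$

The vector $d$ is supported on light indices and has $\sum_j|d_j|\le2\rho$. By (16) and (17),

$$\|v\|^2\le\omega^2+2\omega\rho J\tau+4\rho^2\le(\omega+2\rho J\tau)^2\le(\omega^+)^2 .$$

For $j\in\pi(I)$ we have $v_j\ge-\omega\tau/2-\rho/J\ge-\omega\tau$. For all other $j\ge1$ we have $d_j\ge0$, so again $v_j\ge-\omega\tau$. Hence $v\in\omega^+U$, and $P_\pi$ contains the point

$$-6\lambda_*^+e_0+\sum_{i=1}^T\lambda_i^+e_{\pi(i)}+v=w-6\kappa\rho\,e_0 .$$

This point has the same last $n$ coordinates as $w$. By (i) and (16), its slack for $f_\pi$ is at most $\varepsilon+12\kappa T\varepsilon=m\varepsilon$. Now (10) gives (ii). Q.E.D.

## 4. The Optimal Number of Iterations

Let $N$ be the least positive integer with the following property. In every dimension, some randomized method with $N$ iterations returns a δ-optimal point with probability at least $1/2$, for every function of the class in Section 2 and every oracle for it. Put

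$$q=(LR/\delta)^2,\qquad r=(mLR/\varepsilon_0)^{2/5}.$$

**Proposition 5:** There are absolute constants $c,C>0$ such that for all $m\ge1$, $\varepsilon_0>0$ and $0<\delta\le LR$:

a) $N\le C\,[\min\{q,r\}+m\log(1+q/m)]$, and a deterministic method achieves this bound.

b) $N\ge c\min\{q,r\}$.

c) If $m\ge2$, then $N\ge c\,m\log(1+q/m)$.

**Proof:** a) Suppose first that $q\le\max\{m,r\}$. Since $S(x,0)=\partial f(x)$, the ordinary subgradient method is available, and it needs $\lceil q\rceil$ iterations. This is within the stated bound, because $q\log2\le m\log(1+q/m)$ when $q\le m$.

Otherwise apply Proposition 1 with $\varepsilon=\min\{\varepsilon_0,LRm^{-3/2}\}$. In $O(m+r)$ iterations we obtain a Γ-optimal point $x$, where $\Gamma=m\varepsilon\le LR/\sqrt m$. We continue by reducing the tolerance, as in [1]. Query $S(x,\Gamma/(m+1))$. If this set contains the origin, then $x$ is $m\Gamma/(m+1)$-optimal. If not, one search lowers the cost by more than $\Gamma/(m+1)$. In either case we may replace $\Gamma$ by $m\Gamma/(m+1)$. After $\lceil\frac12(m+1)\log(q/m)\rceil$ such iterations we have $\Gamma\le\delta$. Since $q>m$, the term $O(m)$ is absorbed by $m\log(1+q/m)$.

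For the lower bounds we make two remarks. An oracle for given $m,\varepsilon_0$ remains an oracle when $m$ is increased or $\varepsilon_0$ is decreased. Also, by rescaling arguments and values, only the ratios of $\varepsilon_0$ and $\Delta$ to $LR$ matter. Propositions 2 and 3, with $K=N$, therefore give

$$q\le16\,m'e^{12N/m'}\qquad\text{whenever }2\le m'\le m. \tag{18}$$

b) Let $J=1+\lfloor(m-1)/24\rfloor$, so that $J\ge m/25$. If $J>N$, then $m\ge2N$, and (18) with $m'=2N$ gives $q\le32e^6N$. If $J\le N$, apply Propositions 2 and 4 with $K=N$. After rescaling, they give $\delta\ge LR/(48\sqrt N)$, provided that

$$\varepsilon_0\le\frac{J\,LR}{24\cdot256^2\,N^{5/2}} .$$

This condition holds when $N\le r/1100$. Thus either $N>r/1100$ or $N\ge q/48^2$.

c) If $2N\le m$, then as above $m\log(1+q/m)\le q\le32e^6N$. If $2N>m$, then (18) with $m'=m$ gives $m\log(1+q/m)\le m\log17+12N\le18N$. Q.E.D.

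The proof shows an abrupt change in the value of the sets. Take $m=1$ and $\varepsilon_0\le LR$. For $K\le r/1100$ iterations, the worst-case error in high dimension is at least $LR/(48\sqrt K)$. In this range, entire ε-subdifferentials and exact searches improve on the subgradient method by no more than a constant factor. Once $K$ exceeds a sufficiently large constant times $r$, the method in a) has error at most $\varepsilon_0e^{-K/4}$. For $m\ge2$, part c) shows that tolerance reduction, which halves the error bound every $O(m)$ iterations, has the optimal order.

We next consider differentiable cost functions.

**Proposition 6:** Let $0<\nu\le1$. Replace the Lipschitz condition on $f$ by $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$ for all $x,y$. Put $V=HR^{1+\nu}$ and $\gamma=(1+3\nu)/2$. Then a), b) and c) hold for $0<\delta\le V$, with constants depending at most on $\nu$, and with

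$$q=(V/\delta)^{1/\gamma},\qquad r=(mV/\varepsilon_0)^{1/(\gamma+2)} .$$

**Proof:** We use the following known result [14,15]. A convex function with this Hölder condition can be minimized over a known closed convex set to accuracy $\Delta$ with $O(1+(HD^{1+\nu}/\Delta)^{1/\gamma})$ first-order evaluations, starting from a feasible point within a known distance $D$ of a minimizer.

In the algorithm of Section 2, replace (5) by $(m4^p)^\gamma16^p\beta\ge V$. In step 1), apply the cited method to $f(x)+s_jt$ on the cone $\|x-z_{j-1}\|\le t$. Start from $(z_{j-1},0)$, with $D=32\sqrt2R_j$ and accuracy $\Delta_j$. Let $z_j$ be the resulting $x$ or $z_{j-1}$, whichever has the smaller value of $F_j$. Since $HR_j^{1+\nu}/\Delta_j\le2^{-j}(m4^p)^\gamma$ and $\gamma\le2$, this takes $O(1+2^{-j/2}m4^p)$ iterations.

The rest of the proof of Proposition 1 does not use $L$. Hence we reach an $m\varepsilon$-optimal point in

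$$O(m4^p)=O\big(m+(mV/\varepsilon)^{1/(\gamma+2)}\big)$$

iterations. Part a) follows as before. Use the cited method directly if $q\le\max\{m,r\}$. Otherwise take $\varepsilon=\min\{\varepsilon_0,Vm^{-\gamma-1}\}$ and finish with $\lceil\gamma(m+1)\log(q/m)\rceil$ reductions of the tolerance.

For the lower bounds we smooth by infimal convolution, as in [16]. Given a hard family with Lipschitz constant $L$ and margin $\sigma>0$, put $t=\sigma/L$ and

$$\tilde f_\pi(x)=\min_y\big\{f_\pi(y)+\|x-y\|^2/(2t)\big\}.$$

The minimizers and the minimum value are unchanged. The gradient has norm at most $L$ and Lipschitz constant $1/t$, so it has Hölder constant at most $2L\sigma^{-\nu}$.

The minimizing $y$ is unique and lies within $\sigma$ of $x$. By (i), it is the same for twins at any site containing $x$. Thus (i) and (iii) hold for the new family with margin zero. To verify (ii), write $E_F(x,g)=F(x)+F^*(g)-\langle g,x\rangle$, so that $g\in\partial_\varepsilon F(x)$ exactly when $E_F(x,g)\le\varepsilon$. Since $\tilde f_\pi^*(g)=f_\pi^*(g)+t\|g\|^2/2$, we have

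$$E_{\tilde f_\pi}(x,g)=E_{f_\pi}(y,g)+\frac t2\Big\|g-\frac{x-y}{t}\Big\|^2 .$$

The second term is the same for twins. If the first is at most $\varepsilon_0$ for $\pi'$, then by (ii) it is at most $m$ times as large for $\pi$. So the smoothed family is hard, with the same $K,m,\varepsilon_0,\Delta$.

For the family of Proposition 3 with factor $m'$, we may take $V=4(8m'/\Delta)^\nu$. This gives $\Delta/V\ge(m')^{-\gamma}e^{-12K/m'}/128$, so (18) is replaced by $q\le128^2m'e^{24N/m'}$. For the family of Proposition 4 we have $V=O(K^\gamma)$. After rescaling, it gives $\delta\ge c_1VN^{-\gamma}$ whenever $J\le N$ and $\varepsilon_0\le c_1JVN^{-\gamma-2}$, where $c_1>0$ is a constant. Parts b) and c) follow from these two estimates by the same case distinctions as in Proposition 5. Q.E.D.

Some limits of these results should be stated. The lower bounds let the dimension grow, and we count iterations rather than the work of forming a set or performing a search. For $1\le m<2$ we have not shown that the logarithmic term in (3) is necessary. In that range the bounds match whenever $\log(1+q)=O(r)$, which includes the case $\delta=\varepsilon_0$.

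As an example, let a function of the class in Section 2 be a sum $f_1+\dots+f_m$ of real valued convex functions, and let $S(x,\varepsilon)=\sum_i\partial_\varepsilon f_i(x)$. The fixed tolerance $\varepsilon=\delta/m$ ensures that $0\in S(x,\varepsilon)$ certifies δ-optimality. The analysis of [1] reaches this certificate in $O(1+mLR/\delta)$ iterations. Proposition 1 reaches it, from the same sets, in $O(m+m^{4/5}(LR/\delta)^{2/5})$ iterations. Our lower bounds for $m>1$ concern methods that must work for all sets satisfying (2), and they do not exclude further gains from the structure of the individual summands.
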